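\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[algo2e,linesnumbered,ruled]{algorithm2e}

\newcommand{\M}{\mathbf{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Pol}{\mathit{Pol}}
\newcommand{\PSP}{\mathit{PSP}}
\newcommand{\num}{\mathrm{num}}
\newcommand{\den}{\mathrm{den}}
\newcommand{\done}{\hfill$\lrcorner$}

\title{The Sample Complexity of Logically-Constrained Reinforcement Learning with Hidden States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give finite-sample guarantees for learning to satisfy a Linear Temporal Logic (LTL) property in an arbitrary unknown finite Partially Observable Markov Decision Process (POMDP). The learner is told nothing about the hidden states or the transition probabilities, and no identifiability, observability or mixing condition is assumed. On a POMDP of size $n$, and for a property with a deterministic automaton of $|\Q|$ states, it needs $O((m|\Q|)^{2^{O(n\log n)}}\varepsilon^{-2}\log(1/\delta))$ steps to come within $\varepsilon$ of the best controller with $m$ memory states, with confidence $1-\delta$. We prove that every learner needs $\Omega(m^{2^{\Omega(n)}}\varepsilon^{-2}\log(1/\delta))$ steps, already for reachability. The leading constants depend only on $n$ and the alphabets. Thus the dependence on $\varepsilon$ and $\delta$ is optimal, the cost of memory is polynomial, and the degree of that polynomial is necessarily exponential in the size of the system. In the limit the learner attains the best satisfaction probability among all finite-state controllers. On an MDP it eventually returns an exactly optimal policy.
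\end{abstract}

\section{Introduction}

A Partially Observable Markov Decision Process (POMDP) describes an agent that acts on a stochastic system and sees it only through a sensor. A Markov Decision Process (MDP) is the special case in which the sensor reports the state. When the state is hidden the agent needs memory, and policies are commonly implemented as finite-state controllers.

Reinforcement Learning (RL) looks for a good policy when the system is unknown and can only be sampled. Hasanbeig, Abate and Kroening \cite{lcrl} studied RL with a goal written in Linear Temporal Logic (LTL). Their main theorem states that, in an unknown finite MDP, the policy to which their learner converges maximises the probability of satisfying the formula. It assumes that the state is visible, and it does not bound the experience needed. They name partial observation as a direction for future work.

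\textbf{Contributions:} We prove an optimality guarantee for every LTL formula on every finite POMDP, and we nearly determine how much experience it requires. Here the size $n$ of a POMDP bounds its number of states, its number of random transitions, and the reciprocal of its least positive probability. The learner does not know $n$.
\begin{enumerate}
\item After $N$ random episodes of constant expected length, the learned controller is within $O((m|\Q|)^{\kappa_n}\sqrt{\log(1/\delta)/N})$ of the best $m$-state controller, where $\kappa_n=2^{O(n\log n)}$. One sample serves all formulae and all $m$ (Theorem~\ref{upper}).
\item When $m$ grows slowly with $N$, the learner converges almost surely to the optimum over all finite-state controllers. It settles on an optimal controller whenever there is one. For MDPs this gives the conclusion of \cite{lcrl} (Corollary~\ref{limit}).
\item Every learner needs $\Omega(m^{2^{\Omega(n)}}\varepsilon^{-2}\log(1/\delta))$ steps, even if it explores adaptively and may return a policy with unlimited memory (Theorem~\ref{lower}).
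\end{enumerate}

The two obvious methods do not give the upper bound. Testing a controller by running it can take time exponential in $m$, because the controller may wait for an exponentially rare event. Estimating the transition probabilities is impossible in general, because different hidden models can produce identical observations. We show instead that any two small models that nearly agree on short episodes also nearly agree on satisfaction probabilities. The error is linear in their disagreement and polynomial in $m|\Q|$ (Theorem~\ref{lipschitz}).

The results have three limitations. Our learner fits a model, whereas that of \cite{lcrl} is model-free. We bound its experience but not its running time, and the leading constant is not explicit. Finally, the comparison is with finite-state controllers. As $m\to\infty$ this loses nothing on MDPs or for Boolean combinations of safety properties, but in general infinite memory can do better \cite{bbg}.

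\textbf{Related Work:} Discounted rewards for accepting visits do not always rank policies by satisfaction probability. Sound reductions, with parameters that depend on the MDP, were given in \cite{hahn,bozkurt}. Le et al.\ \cite{le} showed that optimal LTL policies can be learned in the limit with no prior knowledge. Palasamudram et al.\ \cite{pala} gave a direct algorithm, and \cite{chang} gives a model-free one for reachability in a subclass of MDPs. Sample bounds that are uniform over all transition probabilities are impossible \cite{yang,alur}. The known bounds therefore involve a least transition probability \cite{ashok,voloshin}, a recurrence time \cite{perez} or an expected distance \cite{svoboda}. All of these works assume visible states.

For POMDPs, RL with temporal constraints is considered in \cite{wang}, and synthesis from a given model in \cite{zhou,chak}. Esparza and Grande \cite{esparza} find runs that violate an $\omega$-regular property in an unknown partially observable chain, where the only control is to restart. Finite-horizon POMDPs can be learned from polynomially many samples when the observations satisfy a rank condition \cite{liu}. We know of no earlier sample bound for LTL on general POMDPs that is polynomial in the memory of the controller, and of no lower bound with an exponential degree.

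Several of our tools are borrowed. The forest formula was used for perturbations of transition probabilities by Solan \cite{solan} and Chatterjee \cite{robust}. Daca et al.\ \cite{daca} use perturbation bounds of this type for estimation with visible states. Lemma~\ref{division} is a division estimate of the kind used in the theory of linear differential equations \cite[Sect.~7.6]{hormander}. We prove it by classical methods in order to obtain an explicit exponent. The lower bound combines repeated squaring, familiar from the effective Nullstellensatz \cite{kollar}, with rounds that are repeated until a rare event decides them, as in \cite{gimbert}.

\textbf{Organization:} Section~\ref{sec:back} fixes the notation. Section~\ref{sec:synth} describes the learner and states the sample bounds. Section~\ref{sec:psp} treats the estimation of satisfaction probabilities. Section~\ref{sec:bench} constructs the POMDPs behind the lower bound. All proofs are in the appendices.

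\section{Background}\label{sec:back}

Fix finite sets $\A$ of actions, $\mathcal O$ of observations and $\mathcal{AP}$ of atomic propositions. We call these the \emph{alphabets}. Put $\Sigma=2^{\mathcal{AP}}$ and $\Y=\mathcal O\times\Sigma$.

\begin{definition}[POMDP]
A POMDP $\M=(\mathcal S,s_0,P)$ has a finite set $\mathcal S$ of states and an initial state $s_0$. When action $a$ is taken in state $s$, it emits the output $y\in\Y$ and moves to $s'$ with probability $P(s,a,y,s')$. An output consists of an observation and a label. \done
\end{definition}

A labelled MDP is the case in which the observation is $s'$ and the label is that of $s$.

\begin{definition}[Size]
A POMDP has size at most $n$ if $|\mathcal S|\le n$, at most $n$ entries of $P$ lie strictly between $0$ and $1$, and each of these \emph{random entries} is at least $1/n$. \done
\end{definition}

Every finite POMDP has size at most $n$ for some integer $n$.

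\begin{definition}[Policy and Controller]
A policy maps each finite history of actions and observations to a distribution over $\A$. A controller is a policy given by a finite memory set $U$, an initial element of $U$, an action map $U\to\A$ and an update map $U\times\mathcal O\to U$. We write $|\Pol|=|U|$ for a controller $\Pol$. \done
\end{definition}

The observations may or may not reveal the labels. We fix an enumeration of the controllers, up to renaming of memory states, in order of nondecreasing size.

\begin{definition}[Parity Automaton]
A deterministic parity automaton has a finite state set $\Q$, an initial state, a transition map $\Q\times\Sigma\to\Q$ and priorities $\chi:\Q\to\mathbb N$. It accepts an infinite word if the largest priority that occurs infinitely often on its run is even. \done
\end{definition}

Every LTL formula $\varphi$ has such an automaton, accepting exactly the words that satisfy it \cite{baier,piterman}. Throughout, $\Q$ is the state set of an automaton for $\varphi$. We use nothing else about LTL, so the results hold for all $\omega$-regular properties.

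\begin{definition}[Probability of Satisfaction]
$\PSP_\M(\Pol)$ is the probability that the sequence of labels emitted by $\M$ under $\Pol$ satisfies $\varphi$. We put
\[
\PSP^*_m(\M)=\max_{|\Pol|\le m}\PSP_\M(\Pol),\qquad
\PSP^*_{\mathrm{fin}}(\M)=\sup_m\PSP^*_m(\M).
\]
\done
\end{definition}

\section{Constrained Policy Synthesis}\label{sec:synth}

A \emph{learner} knows the alphabets and $\varphi$. In one \emph{step} it chooses an action and sees the output. It may randomise, and it may reset the POMDP to $s_0$ at any time. It never sees the state.

\begin{problem}
Given $m$, $\varepsilon$ and $\delta$, find with probability at least $1-\delta$ a policy with $\PSP_\M(\Pol)\ge\PSP^*_m(\M)-\varepsilon$, using as few steps as possible.
\end{problem}

Our learner explores at random, fits a smallest model to the data, and selects a controller in that model. For $w=(a_1,y_1)\cdots(a_t,y_t)$, let $P_\M(w)$ be the probability that the actions $a_1,\dots,a_t$, played from $s_0$, produce the outputs $y_1,\dots,y_t$.

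\begin{definition}[Exploration Episode]
An episode starts in $s_0$. Before each step it stops with probability $1/2$, and otherwise it takes a uniformly random action. It records the word $w\in(\A\times\Y)^*$ with probability
\[
\mu_\M(w)=\tfrac12(2|\A|)^{-|w|}P_\M(w).
\]
We write $\|\mu-\mu'\|=\sup_w|\mu(w)-\mu'(w)|$. \done
\end{definition}

\begin{definition}[Fitted Model]\label{fit}
Let $\hat\mu$ be the empirical distribution of $N$ independent episodes. For $0<\delta<1$ put
\[
r=\sqrt{2\lceil\log_2(2/\delta)\rceil/N}.
\]
The fitted model $\hat\M$ is a POMDP of least size among those of size at most $N$ that satisfy $\|\mu_{\hat\M}-\hat\mu\|\le r$. If there is none, $\hat\M$ is arbitrary. \done
\end{definition}

\begin{definition}[Selected Controller]\label{select}
Given $\varphi$, $m$ and a tolerance $\tau\ge0$, the selected controller $\widehat{\Pol}$ is the first controller with at most $m$ states such that $\PSP_{\hat\M}(\widehat{\Pol})\ge\PSP^*_m(\hat\M)-\tau$. \done
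\end{definition}

\begin{remark}
The fitted model can be computed. An unobserved word with $2^{-|w|-1}\le r$ imposes no constraint. For each size and support, Definition~\ref{fit} is therefore a finite system of polynomial inequalities. Such a system can be decided, and an algebraic solution found \cite{bpr}. Evaluating a controller in $\hat\M$ is then a computation on a finite Markov chain. \done
\end{remark}

From now on,
\[
\kappa_n=(4n^2+1)^{4n+1}=2^{O(n\log n)}.
\]

\begin{theorem}\label{upper}
For every $n$ there is a constant $C_n$, depending only on $n$ and the alphabets, with the following property. Let $\M$ have size at most $n$, let $N\ge1$ and let $0<\delta<1$. With probability at least $1-\delta$, simultaneously for all $\varphi$, $m$ and $\tau$,
\[
\PSP_\M(\widehat{\Pol})\ \ge\ \PSP^*_m(\M)-4C_n(m|\Q|)^{\kappa_n}r-\tau .
\]
In particular, for $\varepsilon,\delta\le1/2$, Problem~1 can be solved in
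\[
O\big(C_n^2\,(m|\Q|)^{2\kappa_n}\,\varepsilon^{-2}\log(1/\delta)\big)
\]
steps. \done
\end{theorem}

The learner does not use $n$. A bound on $n$ is needed only to know in advance which $N$ is large enough.

\begin{corollary}\label{limit}
Let $\M$ be any finite POMDP and $\varphi$ any LTL formula. For $N\ge2$, let $\Pol_N$ be the controller selected after $N$ episodes with $\delta=N^{-2}$, $m=\lceil\ln N\rceil$ and $\tau=N^{-1/3}$. The following hold almost surely.
\begin{enumerate}
\item $\PSP_\M(\Pol_N)\to\PSP^*_{\mathrm{fin}}(\M)$.
\item If some controller attains $\PSP^*_{\mathrm{fin}}(\M)$, then $\Pol_N$ is the first such controller for all large $N$.
\item If $\M$ is an MDP, then $\Pol_N$ is optimal among all policies for all large $N$. If $\varphi$ is a Boolean combination of safety properties, the limit in item~1 is the supremum over all policies. \done
\end{enumerate}
\end{corollary}

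The exponent $2\kappa_n$ is large. The next theorem shows that it cannot be replaced by any function of order $2^{o(n)}$, whatever the algorithm.

\begin{theorem}\label{lower}
Let $L\ge1$, $K=2^L$, $m\ge16K^2$, $0<\varepsilon\le1/8$, $0<\delta<1/4$ and $\varphi=\lozenge\,\mathit{goal}$. There are two POMDPs of size at most $2000L$, with $L+6$ actions and three observations, such that every learner that solves Problem~1 on both within $T$ steps has
\[
T\ \ge\ \Big(\frac{m}{8K^2}\Big)^{2K}\,\frac{\ln(1/(4\delta))}{64\,\varepsilon^2}.
\]
\done
\end{theorem}

The worst-case degree in $m$ of the sample complexity therefore lies between $2^{\Omega(n)}$ and $2^{O(n\log n)}$.

\section{Probability of Property Satisfaction}\label{sec:psp}

The fitted model may have different states and a different graph from the true one. Nevertheless it predicts satisfaction probabilities accurately.

\begin{theorem}\label{lipschitz}
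For every $n$ there is a constant $C_n\ge n$, depending only on $n$ and the alphabets, such that
\[
|\PSP_\M(\Pol)-\PSP_{\M'}(\Pol)|\ \le\ C_n\,(|\Pol|\,|\Q|)^{\kappa_n}\,\|\mu_\M-\mu_{\M'}\|
\]
for all POMDPs $\M,\M'$ of size at most $n$, all controllers $\Pol$ and all $\varphi$. \done
\end{theorem}

The proof treats the entries of both models as variables. It reduces the left side to differences of absorption probabilities, which are rational functions of these variables. Their numerators lie in the ideal generated by the polynomials $P_\M(w)-P_{\M'}(w)$. This ideal depends on neither the controller nor the formula, which is why a single constant serves all of them.

We use two published results. The first bounds the degrees of generators of the ideal. The second bounds the numerators at nearby complex points.

\begin{proposition}[From \cite{procesi,razmyslov}]\label{words}
Given finitely many $k\times k$ matrices over a commutative $\mathbb Q$-algebra $R$, every product of them is an $R$-linear combination of products of length at most $k^2$, the empty product included. \done
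\end{proposition}

\begin{proposition}[From \cite{chaiken,fw}]\label{forest}
Consider a finite Markov chain with two absorbing states, \emph{yes} and \emph{no}, whose other states are transient. Let $W$ be its transition matrix restricted to the transient states. A \emph{forest} assigns a successor to each transient state without creating a cycle or a loop. Its weight is the product of the corresponding transition probabilities. Then $\det(I-W)$ is the total weight of all forests. The probability of reaching \emph{yes} from a transient state $x$, multiplied by $\det(I-W)$, is the total weight of the forests in which $x$ leads to \emph{yes}. \done
\end{proposition}

The remaining ingredient turns membership in the ideal into an inequality. The norm on $\CC^k$ is the maximum norm.

\begin{lemma}\label{division}
Let $g_1,\dots,g_t\in\CC[z_1,\dots,z_k]$ have degree at most $d$, where $d\ge1$. Let $\Omega\subset\CC^k$ be compact and put $c=d(d+1)^{2k}$. There is a constant $C$ such that
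\[
|F(z)|\ \le\ C\rho^{-c}\,\max_i|g_i(z)|\ \sup_{|z'-z|\le\rho}|F(z')|
\]
for all $F$ in the ideal $(g_1,\dots,g_t)$, all $z\in\Omega$ and all $0<\rho\le1$. \done
\end{lemma}

It is essential that $C$ does not depend on the degree of $F$. Algorithm~\ref{alg} collects the steps of the learner. By inequality (\ref{uniform}) in Appendix~1, the probability it reports is within $2C_n(m|\Q|)^{\kappa_n}r$ of the true one, with confidence $1-\delta$.

\begin{algorithm2e}[t]
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{LTL formula $\varphi$, and parameters $N$, $\delta$, $m$, $\tau$}
\Output{a controller and an estimate of its satisfaction probability}
run $N$ exploration episodes and form $\hat\mu$\;
compute the fitted model $\hat\M$ (Definition~\ref{fit})\;
translate $\varphi$ into a deterministic parity automaton\;
compute $\PSP_{\hat\M}(\Pol)$ for every controller with $|\Pol|\le m$\;
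return $\widehat{\Pol}$ (Definition~\ref{select}) and $\PSP_{\hat\M}(\widehat{\Pol})$\;
\caption{Logically-constrained RL with hidden states}\label{alg}
\end{algorithm2e}

\section{A Hard Benchmark}\label{sec:bench}

We now construct the POMDPs $\M_+$ and $\M_-$ of Theorem~\ref{lower}. The agent bets on a hidden sign. One part of the system leaks information about the right bet, and the other parts cancel this leak up to order $\eta^K$, where $\eta$ is a small parameter. One particular long sequence of actions switches all the cancelling parts off. A controller can repeat that sequence until it succeeds, but a learner cannot afford to wait for it.

\subsection{Description of the Benchmark}

Fix $L\ge1$, $K=2^L$ and $0<\eta\le1/2$, and put $\eta_j=\eta^{2^j}$. The actions are $\mathit{open}_+$, $\mathit{open}_-$, $c_0,\dots,c_L$, $b$, $a$ and $\#$. The observations are \emph{blank}, \emph{win} and \emph{lose}. The proposition $\mathit{goal}$ holds exactly when the observation is \emph{win}.

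\textbf{Rounds.} In the initial state only the actions $\mathit{open}_\pm$ have an effect. They start a \emph{round}, which ends with the next $\#$. The action $\mathit{open}_\pm$ sets a hidden \emph{sign} to $\pm$. It also draws uniformly one of $2L+1$ hidden \emph{tracks}: the main track, or a track $(j,k)$ with $0\le j<L$ and $k\in\{j,j+1\}$.

A round may become \emph{void}. It then stays void, and its final $\#$ leads back to the initial state. A round that ends without becoming void is \emph{decided}. In that case $\M_+$ emits \emph{win} if the sign is $+$ and \emph{lose} otherwise, while $\M_-$ does the opposite. Both then enter an absorbing state. All other observations are \emph{blank}.

\textbf{Format.} A round becomes void as soon as the actions after $\mathit{open}_\pm$ deviate from the form
\begin{equation}\label{format}
w=c_{i_1}b\,a^{\ell_1}\cdots c_{i_p}b\,a^{\ell_p}\,\#,\qquad i_1,\dots,i_{p-1}<L,\quad i_p=L,
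\end{equation}
where $p\ge1$ and $\ell_1,\dots,\ell_p\ge0$. We call $c_i\,b\,a^\ell$ a \emph{segment} of level $i$ and length $\ell$. Let $p_j$ be the number of segments of level at least $j$, so that $p_0=p$ and $p_L=1$. The word $w$ is \emph{$j$-balanced} if, after the levels below $j$ are deleted, its sequence of levels is a concatenation of pairs $(j,i)$ with $i>j$. In that case $p_j=2p_{j+1}$.

\textbf{The main track.} On $b$, with probability $1/2$ it enters phase~1 and keeps the sign. Otherwise it enters phase~2 and reverses the sign. On $a$, it stays in its phase with probability $1/4$ in phase~1 and $(1-\eta)/4$ in phase~2. Otherwise the round becomes void.

\textbf{The track $(j,k)$.} Let $\xi=\eta_k$ if the level of the current segment is at least $k$, and $\xi=1$ otherwise.
\begin{itemize}
\item On $b$, the track enters phase~1. It keeps the sign with probability $1/2+\xi/4$ and reverses it otherwise.
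\item On $a$ in phase~1, it stays with probability $(1-\eta)/4$ and moves to phase~2 with probability $1/4$. On $a$ in phase~2, it stays with probability $1/4$. In the remaining cases the round becomes void.
\item If a segment ends in phase~1, the round becomes void.
\item On $\#$, the round becomes void if $w$ is $j$-balanced. Otherwise, if $k=j$, the sign is reversed once more before the round is decided.
\end{itemize}

\subsection{Properties}

A track has to remember its position in the format (5 values), the progress of the balance test (3 values), whether the current level is at least $k$, the phase and the sign. This takes at most $120$ states, each with at most five random entries. There are three further states: initial, void and absorbing. The initial state has $2(2L+1)$ random entries. Every positive probability is at least $\min\{1/8,1/(2L+1)\}$. Hence both POMDPs have size at most $602(2L+1)\le2000L$.

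For $w$ as in (\ref{format}), let $R(w)$ be the probability that the round is decided. Let $B(w)$ be the probability that it is decided with the opening sign, minus the probability that it is decided with the opposite sign. Let $w_\ell$ be the word with $K$ segments, all of length $\ell$, in which the level of the $t$-th segment is the exponent of $2$ in $t$.

\begin{lemma}\label{cancel}
Every $w$ of the form (\ref{format}) satisfies $R(w)>0$ and $B(w)^2\le\eta^{2K}R(w)$. Moreover,
\[
\frac{B(w_\ell)}{R(w_\ell)}=\left(\frac{1-(1-\eta)^\ell}{1+(1-\eta)^\ell}\right)^{K}.
\]
\done
\end{lemma}

\section{Conclusion}

An optimality guarantee for RL with LTL goals does not require visible states, or even an identifiable model. Short random episodes determine the satisfaction probability of every finite-state controller at the rate $N^{-1/2}$, with a factor polynomial in the sizes of the controller and the automaton. The price of hiding the state is the degree of this polynomial, which is exponential in the size of the system.

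It remains open whether that degree is $2^{\Theta(n)}$, $2^{\Theta(n\log n)}$, or in between. It would also be useful to have an explicit value for $C_n$, and a learner that reaches the same bound without fitting a model.

\appendix
\section*{Appendix 1}
\textbf{Theorem \ref{upper}} (the upper bound).

\medskip\noindent Proof:\\
We take $C_n$ from Theorem~\ref{lipschitz}, which is proved in Appendices~4 and~5.

Enumerate the words $w$, so that $\mu_\M$ is a distribution on $\mathbb N$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart}, the empirical and true distribution functions differ somewhere by more than $r/2$ with probability at most $2\exp(-Nr^2/2)\le\delta$. Each point mass is a difference of two values of the distribution function. So $\|\hat\mu-\mu_\M\|\le r$ with probability at least $1-\delta$. Assume this event.

If $N\ge n$, then $\M$ is a candidate in Definition~\ref{fit}. Hence $\hat\M$ has size at most $n$ and $\|\mu_{\hat\M}-\mu_\M\|\le2r$. Theorem~\ref{lipschitz} gives, for all $\varphi$ and all controllers,
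\begin{equation}\label{uniform}
|\PSP_{\hat\M}(\Pol)-\PSP_\M(\Pol)|\le2C_n(|\Pol|\,|\Q|)^{\kappa_n}r .
\end{equation}
If $N<n$, then $C_nr\ge1$ and (\ref{uniform}) is trivial. Applying (\ref{uniform}) to $\widehat{\Pol}$ and to a controller attaining $\PSP^*_m(\M)$ proves the first claim.

For the second claim, use $\tau=0$, confidence parameter $\delta/2$, and
\[
N=\big\lceil 32\,C_n^2(m|\Q|)^{2\kappa_n}\varepsilon^{-2}\lceil\log_2(4/\delta)\rceil\big\rceil .
\]
The loss is then at most $\varepsilon$ with probability at least $1-\delta/2$. The episodes take more than $3N$ steps only if fewer than $N$ of the first $4N$ coin tosses say ``stop''. By Hoeffding's inequality this has probability at most $\exp(-N/2)\le\delta/2$. The learner may therefore be cut off after $3N$ steps. \done

\section*{Appendix 2}
\textbf{Corollary \ref{limit}} (convergence in the limit).

\medskip\noindent Proof:\\
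Let $\M$ have size at most $n$ and put $m_N=\lceil\ln N\rceil$. By the Borel--Cantelli lemma, almost surely (\ref{uniform}) holds for all large $N$. The estimation error over controllers with at most $m_N$ states is then at most
\[
e_N=O\big((\ln N)^{\kappa_n+1/2}N^{-1/2}\big)=o(N^{-1/3}).
\]
Thus $\PSP_\M(\Pol_N)\ge\PSP^*_{m_N}(\M)-2e_N-N^{-1/3}$, which proves item~1.

For item~2, let $\Pol^*$ be the first controller attaining $\PSP^*_{\mathrm{fin}}(\M)$. For large $N$ we have $|\Pol^*|\le m_N$ and $2e_N\le N^{-1/3}$, so $\Pol^*$ passes the test of Definition~\ref{select}. Hence $\Pol_N$ is $\Pol^*$ or an earlier controller. There are finitely many earlier controllers and each is strictly worse. By item~1 they are selected only finitely often.

For item~3, the product of an MDP with a parity automaton has an optimal memoryless deterministic policy \cite{baier}. This policy is a controller for the MDP, so item~2 applies.

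Finally, let $\varphi$ be a Boolean combination of safety properties. We use the theorem of \cite{csz}: in a finite POMDP with rewards in $[0,1]$ that depend on the hidden state, deterministic finite-memory policies come arbitrarily close to the optimal expected lower limit of the average reward. Add to the hidden state a deterministic automaton for each safety property, recording whether it has been violated. Give reward $1$ when the current records satisfy the Boolean combination, and $0$ otherwise. The records change finitely often, so the average reward converges to the indicator of $\varphi$. Hence $\PSP^*_{\mathrm{fin}}(\M)$ is the supremum over all policies. \done

\section*{Appendix 3}
\textbf{Lemma \ref{cancel}} (cancellation in the benchmark).

\medskip\noindent Proof:\\
Put
\[
h(\ell)=\tfrac12\,4^{-\ell}\sum_{i=0}^{\ell-1}(1-\eta)^i=\tfrac12\,4^{-\ell}\,\frac{1-(1-\eta)^\ell}{\eta},
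\qquad H=\prod_{t=1}^p h(\ell_t).
\]
On a given track, the \emph{signed weight} of a segment is the probability of completing it without becoming void and with the sign unchanged, minus the corresponding probability with the sign reversed. Signed weights multiply over segments.

On the main track, a segment of length $\ell$ has signed weight $\frac12 4^{-\ell}(1-(1-\eta)^\ell)=\eta h(\ell)$. This track therefore contributes $\eta_0^{p_0}H$.

On track $(j,k)$, the action $b$ contributes the factor $\xi/2$. The probability of being in phase~2 after $a^\ell$ is $4^{-\ell}\sum_{i<\ell}(1-\eta)^i$. So a segment has signed weight $\xi h(\ell)$, and the product over all segments is $\eta_k^{p_k}H$.

If $w$ is not $j$-balanced, the tracks $(j,j)$ and $(j,j+1)$ together contribute
\[
\big(\eta_{j+1}^{p_{j+1}}-\eta_j^{p_j}\big)H .
\]
If $w$ is $j$-balanced, they contribute $0$. The displayed expression is then also $0$, because $p_j=2p_{j+1}$ and $\eta_{j+1}=\eta_j^2$. The sum over all tracks therefore telescopes for every $w$:
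\begin{equation}\label{bias}
(2L+1)B(w)=\Big(\eta_0^{p_0}+\sum_{j=0}^{L-1}\big(\eta_{j+1}^{p_{j+1}}-\eta_j^{p_j}\big)\Big)H=\eta_L^{p_L}H=\eta^KH .
\end{equation}
Counting only the main track gives
\begin{equation}\label{decided}
(2L+1)R(w)\ \ge\ \prod_{t=1}^p\tfrac12\,4^{-\ell_t}\big(1+(1-\eta)^{\ell_t}\big)>0 .
\end{equation}
Since $h(\ell)\le\frac12 4^{-\ell}\ell$, we obtain
\[
\frac{B(w)^2}{R(w)}\le\eta^{2K}\prod_{t=1}^p\tfrac12\,4^{-\ell_t}\ell_t^2\le\eta^{2K}.
\]

In $w_\ell$, the segments of level at least $j$ have the indices $2^j,2\cdot2^j,\dots,2^{L-j}\cdot2^j$. For $j<L$ their levels alternate between $j$ and a level above $j$. So $w_\ell$ is $j$-balanced for every $j<L$. Only the main track can then decide the round, and (\ref{decided}) is an equality. Dividing (\ref{bias}) by (\ref{decided}), with $p=K$, proves the last claim. \done

\bigskip\noindent
\textbf{Theorem \ref{lower}} (the lower bound).

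\medskip\noindent Proof:\\
\emph{Parameters.} Put $\ell=\lfloor(m-2)/K\rfloor-2$. Then $\ell\ge m/K-4\ge m/(2K)$. Put $y=(4\varepsilon)^{1/K}$, so that $y\le2^{-1/K}\le1-1/(2K)$. Define $\eta$ by $(1-\eta)^\ell=(1-y)/(1+y)$. Then
\[
\eta\ell\le\ln\frac{1+y}{1-y}\le\frac{2y}{1-y}\le4Ky .
\]
Hence $\eta\le8K^2y/m\le1/2$, and
\begin{equation}\label{eta}
\eta^{2K}\le16\,\varepsilon^2\,(8K^2/m)^{2K}.
\end{equation}
Let $\M_+$ and $\M_-$ be the POMDPs of Section~\ref{sec:bench} for this $\eta$.

\emph{No policy is good for both.} The controller that repeats $\mathit{open}_\pm\,w_\ell$ forever has $K(\ell+2)+2\le m$ states. Almost surely one of its rounds is decided. By Lemma~\ref{cancel}, it wins in $\M_\pm$ with probability
\[
\frac12+\frac{B(w_\ell)}{2R(w_\ell)}=\frac12+\frac{y^K}{2}=\frac12+2\varepsilon .
\]
So a solution of Problem~1 has satisfaction probability above $1/2$. The two POMDPs behave identically up to the first observation that is not blank. That observation is \emph{win} in one exactly when it is \emph{lose} in the other, and all later observations are blank. Therefore every policy satisfies
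\[
\PSP_{\M_+}(\Pol)+\PSP_{\M_-}(\Pol)\le1 .
\]
Let $E$ be the event that the returned policy has $\PSP_{\M_+}(\Pol)>1/2$. It has probability at least $1-\delta$ when the learner runs on $\M_+$, and at most $\delta$ when it runs on $\M_-$.

\emph{The two POMDPs are hard to distinguish.} The affinity of two discrete distributions is $\sum_x\sqrt{\nu(x)\nu'(x)}$, and it is defined through densities in general. Given the learner's history, the next observation is blank in both POMDPs unless the action completes a round of the form (\ref{format}). All earlier observations in that round were blank with certainty, so they carry no information about the hidden state. The probabilities of \emph{blank}, \emph{win} and \emph{lose} are thus $1-R$, $(R+B)/2$ and $(R-B)/2$ in one POMDP, where $R=R(w)$ and $B=B(w)$. In the other POMDP the last two are exchanged. The affinity of these distributions is
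\[
1-R+\sqrt{R^2-B^2}\ \ge\ 1-B^2/R\ \ge\ 1-\eta^{2K}.
\]

Fix the learner's random seed. By induction on the steps, the two laws of the history after at most $T$ steps have affinity at least $(1-\eta^{2K})^T$. Averaging over the seed gives the same bound for the joint laws of seed and history. By the Cauchy--Schwarz inequality on $E$ and on its complement, this affinity is at most $2\sqrt\delta$. Since $\eta^{2K}\le1/2$,
\[
\exp(-4T\eta^{2K})\le(1-\eta^{2K})^{2T}\le4\delta .
\]
So $T\ge\ln(1/(4\delta))/(4\eta^{2K})$, and (\ref{eta}) completes the proof. \done

\section*{Appendix 4}
\textbf{Lemma \ref{division}} (the division estimate).

\medskip\noindent Proof:\\
The case $k=0$ is trivial. If all $g_i(z)$ vanish, so does $F(z)$. Since there are finitely many indices, it suffices to treat the points $z\in\Omega$ with $|g_1(z)|=\max_i|g_i(z)|>0$. The constants $C_0,C_1,\dots\ge1$ below depend only on the $g_i$ and $\Omega$.

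\emph{Step 1: making the ideal principal.} Let $X\subset\CC^{k+t}$ be the Zariski closure of the graph
\[
\big\{\big(z',\,g_1(z')/g_1(z'),\dots,g_t(z')/g_1(z')\big):g_1(z')\ne0\big\}.
\]
It is irreducible of dimension $k$. Regard $F$ and the $g_i$ as functions of the first $k$ coordinates. On $X$ we have $g_i=g_1x_{k+i}$. So the graph is exactly $X\cap\{g_1\ne0\}$, and $X\cap\{g_1=0\}$ has dimension less than $k$.

Write $F=\sum_if_ig_i$ and put $h=\sum_if_ix_{k+i}$. Then $F=g_1h$ on $X$. Let $x$ be the point of the graph above $z$. Its last $t$ coordinates have modulus at most $1$, so $x$ lies in a fixed bounded set. As $|F(z)|=|g_1(z)|\,|h(x)|$, it suffices to prove
\begin{equation}\label{goal}
|h(x)|\le C\rho^{-c}\sup_{|z'-z|\le\rho}|F(z')| .
\end{equation}

\emph{Step 2: a finite projection.} We use Noether normalisation in the following form (see \cite{chirka}). There is a linear map $\pi:\CC^{k+t}\to\CC^k$ with $|x'|\le C_0(1+|\pi(x')|)$ for all $x'\in X$. Over the complement of a proper algebraic subset of $\CC^k$, the map $\pi|_X$ is a holomorphic covering with a finite number $s\ge1$ of sheets, and the covering space is dense in $X$.

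A generic fibre avoids $\{g_1=0\}$. After multiplication by $g_1$, its defining equations become $k$ polynomial equations in $z'$ of degree at most $d+1$. The $s$ points of the fibre give isolated solutions of these equations. B\'ezout's theorem yields $s\le(d+1)^k$.

For generic $\zeta\in\CC^k$ and $1\le j\le k+t$, put
\[
G(\zeta)=\prod_{x'\in X,\ \pi(x')=\zeta}g_1(x'),\qquad
H_j(\zeta,T)=\prod_{x'\in X,\ \pi(x')=\zeta}(T-x'_j).
\]
The function $G$ and the coefficients of $H_j$ are holomorphic off an algebraic subset and have polynomial growth. By the theorems of Riemann and Liouville they are polynomials in $\zeta$. The polynomial $G$ is nonzero and has degree $\nu\le ds$. The polynomial $H_j$ is monic of degree $s$ in $T$, and by density $H_j(\pi(x'),x'_j)=0$ on all of $X$.

All points $x'\in X$ used below satisfy $|\pi(x')-\pi(x)|\le1$. They, and all other points of their fibres, lie in a fixed bounded set. Bounding the other $s-1$ factors of $G$, and using density again, gives
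\begin{equation}\label{norm}
|G(\pi(x'))|\le C_1|g_1(x')| .
\end{equation}

\emph{Step 3: a small piece of curve through $x$.} Fix a unit vector $v\in\CC^k$ at which the top-degree part of $G$ takes a value $\gamma\ne0$. Put $\zeta=\pi(x)$. The polynomial $\lambda\mapsto G(\zeta+\lambda v)$ has degree $\nu$ and leading coefficient $\gamma$, whatever $\zeta$ is.

Let $\Gamma$ be the set of $x'\in X$ with $\pi(x')=\zeta+\lambda v$ for some $\lambda=\lambda(x')\in\CC$. It is cut out of $X$ by $k-1$ equations, and $\pi|_X$ has finite fibres. So every irreducible component of $\Gamma$ is an affine curve. For $0<u\le1$, let $\Gamma_u$ be the connected component of $x$ in the compact set $\Gamma\cap\{|\lambda|\le u\}$.

For $x'\in\Gamma_u$ we have
\[
|H_j(\zeta,x'_j)|=|H_j(\zeta,x'_j)-H_j(\pi(x'),x'_j)|\le C_2u .
\]
Hence $x'_j$ lies within $(C_2u)^{1/s}$ of one of the $s$ roots of $H_j(\zeta,\cdot)$. A connected subset of a union of $s$ discs of this radius has diameter at most $2s(C_2u)^{1/s}$. Put $u_0=(\rho/(2s))^s/C_2$. Then
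\begin{equation}\label{small}
|x'-x|\le\rho\qquad\text{for all }u\le u_0\text{ and }x'\in\Gamma_u .
\end{equation}

\emph{Step 4: the maximum principle.} Choose $u\in(0,u_0]$ at distance at least $u_0/(2\nu+2)$ from the moduli of all $\nu$ roots of $\lambda\mapsto G(\zeta+\lambda v)$. This is possible because the excluded intervals have total length less than $u_0$. On the circle $|\lambda|=u$,
\[
|G(\zeta+\lambda v)|\ge|\gamma|\big(u_0/(2\nu+2)\big)^\nu .
\]
Since $s\nu\le ds^2\le c$, inequality (\ref{norm}) gives $|g_1(x')|\ge\rho^c/C_3$ for all $x'\in\Gamma_u$ with $|\lambda(x')|=u$.

The set $\Gamma_u\cap\{|\lambda|<u\}$ is a bounded open subset of the curve $\Gamma$. It contains $x$, and its boundary lies in $\Gamma_u\cap\{|\lambda|=u\}$. By the maximum modulus principle on $\Gamma$, some point $x'$ of this boundary satisfies
\[
|h(x)|\le|h(x')|=\frac{|F(x')|}{|g_1(x')|}\le C_3\rho^{-c}|F(x')| .
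\]
Together with (\ref{small}), this proves (\ref{goal}). \done

\section*{Appendix 5}
\textbf{Theorem \ref{lipschitz}} (comparison of two models).

\medskip\noindent Proof:\\
Adding unreachable deterministic states, we may assume that both POMDPs have states $\{1,\dots,n\}$ and initial state $1$. There are then finitely many possible supports of $P$. We fix one for $\M$ and one for $\M'$, and take the largest constant at the end.

\emph{Step 1: the ideal.} In each distribution $P(s,a,\cdot,\cdot)$ with random entries, express one of them as $1$ minus the sum of the others. The remaining random entries of the two POMDPs form a vector $z\in\mathbb R^k$ with $k\le2n$. The pairs of size at most $n$ with the given supports form a compact set $\Omega$. Every entry is an affine function of $z$, and we extend these functions to $\CC^k$.

For $w\in(\A\times\Y)^*$, put $g_w(z)=P_\M(w)-P_{\M'}(w)$. This is a polynomial of degree at most $|w|$. Let $\mathcal I\subset\CC[z]$ be the ideal generated by all the $g_w$.

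For each letter $(a,y)$, form the block diagonal $2n\times2n$ matrix whose blocks are the matrices $P(\cdot,a,y,\cdot)$ of $\M$ and of $\M'$. Then $g_w$ is a fixed linear functional of the product of these matrices along $w$. By Proposition~\ref{words}, $\mathcal I$ is generated by the finitely many $g_w$ with $|w|\le4n^2$.

We will apply Lemma~\ref{division} to these generators with $d=4n^2$. Its exponent satisfies $c\le4n^2(4n^2+1)^{4n}\le\kappa_n-1$, and its constant $C$ depends on neither $\Pol$ nor $\varphi$. For $z\in\Omega$,
\begin{equation}\label{short}
\max_{|w|\le4n^2}|g_w(z)|\le2(2|\A|)^{4n^2}\|\mu_\M-\mu_{\M'}\| .
\end{equation}

\emph{Step 2: reduction to absorption probabilities.} Fix a controller with $m$ states. Let $q_t$ be the state of the automaton after $t$ steps. For $G\subset\Q$, let $Z_\M(G)$ be the probability that $q_t\in G$ for all large $t$. Summing over the even priorities $j$ that occur in the automaton,
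\begin{equation}\label{parity}
\PSP_\M(\Pol)=\sum_j\big(Z_\M(\{\chi\le j\})-Z_\M(\{\chi<j\})\big).
\end{equation}
This involves at most $2|\Q|$ probabilities $Z_\M(G)$.

Fix $G$ and $\alpha,\beta\in(0,1)$. Let $T_1,T_2$ be geometric variables on $\{1,2,\dots\}$ with parameters $\alpha,\beta$, independent of each other and of the run. Let $Z^{\alpha,\beta}_\M$ be the probability that $q_t\in G$ for $T_1<t\le T_1+T_2$. Then
\begin{equation}\label{limits}
Z_\M(G)=\lim_{\alpha\to0}\ \lim_{\beta\to0}Z^{\alpha,\beta}_\M .
\end{equation}

The number $Z^{\alpha,\beta}_\M$ is the probability of absorption in \emph{yes} for the following Markov chain. It has $D=2nm|\Q|$ transient states, each consisting of a state of $\M$, a memory state, an automaton state and one of two stages. Each transition performs one step of $\M$ under the controller and updates the automaton. In the first stage, the chain then switches to the second stage with probability $\alpha$. In the second stage, it moves to \emph{no} if the new automaton state is outside $G$, and otherwise it moves to \emph{yes} with probability $\beta$.

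Let $W$ be the transition matrix on the transient states. Let $b$ be the column of one-step probabilities of \emph{yes}, and let $\iota$ be the indicator row of the initial state. For an indeterminate $\theta$, put
\[
\den_\M(\theta)=\det(I-\theta W),\qquad
\num_\M(\theta)=\iota\,\mathrm{adj}(I-\theta W)\,b .
\]
These are polynomials in $\theta$ and $z$. For $z\in\Omega$ we have $\den_\M(1)>0$ and $Z^{\alpha,\beta}_\M=\num_\M(1)/\den_\M(1)$. Define the same objects for $\M'$, and put
\[
F=\num_\M(1)\,\den_{\M'}(1)-\num_{\M'}(1)\,\den_\M(1)\ \in\ \CC[z].
\]

\emph{Step 3: $F$ belongs to $\mathcal I$.} As formal power series in $\theta$,
\[
\num_\M(\theta)=\den_\M(\theta)\sum_{t\ge0}\theta^t\,\iota W^tb .
\]
Group the paths of the chain by their word of actions and outputs. This gives $\iota W^tb=\sum_{|w|=t+1}\omega_wP_\M(w)$. The numbers $\omega_w$ depend on the controller, the automaton, $G$, $\alpha$ and $\beta$, but not on the POMDP. Therefore
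\[
\num_\M(\theta)\den_{\M'}(\theta)-\num_{\M'}(\theta)\den_\M(\theta)
=\den_\M(\theta)\den_{\M'}(\theta)\sum_{t\ge0}\theta^t\!\!\sum_{|w|=t+1}\!\!\omega_wg_w .
\]
Every coefficient of the right side lies in $\mathcal I$. The left side is a polynomial in $\theta$, so we may put $\theta=1$ and obtain $F\in\mathcal I$.

\emph{Step 4: $F$ at nearby complex points.} Each transition probability of the chain is a linear combination of entries of $P$ with nonnegative coefficients. By Proposition~\ref{forest}, both $\den_\M(1)$ and $\num_\M(1)$ can be written as polynomials of degree at most $D$ in the entries of $P$, with nonnegative coefficients. These identities hold on the open set of real $z$ at which all random entries are positive. Hence they hold on all of $\CC^k$.

Let $z\in\Omega$ and $\rho=1/(n^2D)$, and let $z'\in\CC^k$ satisfy $|z'-z|\le\rho$. Passing from $z$ to $z'$ changes each random entry by at most $n\rho=1/(nD)$ and leaves the other entries fixed. Random entries are at least $1/n$ at $z$. So the modulus of every entry grows by a factor of at most $1+1/D$.

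Let $\Lambda>0$ be the value of $\den_\M(1)\den_{\M'}(1)$ at $z$. We have $(1+1/D)^D<3$, and at $z$ each numerator is at most its denominator. Hence $|F(z')|\le18\Lambda$.

\emph{Step 5: conclusion.} Lemma~\ref{division} now gives
\[
\big|Z^{\alpha,\beta}_\M-Z^{\alpha,\beta}_{\M'}\big|=\frac{|F(z)|}{\Lambda}
\le18\,C\,(2n^3m|\Q|)^{c}\max_{|w|\le4n^2}|g_w(z)| .
\]
The right side does not depend on $\alpha$ or $\beta$. By (\ref{limits}) it also bounds $|Z_\M(G)-Z_{\M'}(G)|$. Combining this with (\ref{parity}) and (\ref{short}), and using $c+1\le\kappa_n$, we obtain
\[
|\PSP_\M(\Pol)-\PSP_{\M'}(\Pol)|
\le72\,C\,(2n^3)^{c}(2|\A|)^{4n^2}\,(m|\Q|)^{\kappa_n}\,\|\mu_\M-\mu_{\M'}\| .
\]
Let $C_n$ be the maximum of $n$ and of these leading constants over all pairs of supports. \done

\end{document}
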